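# The Binomial Law Is the Worst Case for the Area under the ROC Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

The area under the ROC curve (AUC) is usually reported with a confidence interval that is approximate or rests on a model of the scores. This paper determines the exact worst-case tail probabilities of the AUC over all score distributions. With $m$ examples in the smaller class, and at the thresholds $1/m, 2/m,\ldots$, they are the tail probabilities of a binomial law with $m$ trials. This holds for all sample sizes whenever the binomial tail is at most 5%. The standard Clopper-Pearson interval for an error rate is therefore a valid distribution-independent interval for the AUC. Up to rounding, it is the best monotone interval that can be computed from the AUC and the class sizes. Knowing the error rate does not improve it unless that rate is exceptionally low or high. The proofs represent a ranking by the roots of a polynomial.

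## 1 Motivation

The number of test errors of a classifier has a binomial law. An exact confidence interval for the error rate can thus be read off from the reported value and the sample size [9]. The AUC is an average of dependent comparisons, and its law depends on the entire unknown ROC curve. The problem of giving it a distribution-independent interval goes back to Birnbaum [5]. Cortes and Mohri [10] sought a counterpart of the binomial interval that requires only a few reported numbers, and they proposed the error rate as the number that would make it tight.

We determine the best interval of this kind. Let $A$ be the AUC measured on $m$ positive and $n\ge m$ negative examples. We prove that

$$\max\ \mathbf P(A\ge s/m)=\sum_{i=s}^m\binom mi\theta^i(1-\theta)^{m-i},\tag{1}$$

where the maximum is over all pairs of score distributions with expected AUC $\theta$. The identity holds for every integer $s$ for which the right side is at most $1/20$, and for every integer $s\ge(m-1)\theta+2$. The corresponding statement for the variance has been known since the 1950s [11, 6]. For the tails, the best earlier comparison that we know of loses a factor $e$.

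It follows that the Clopper-Pearson interval with $m$ trials applies to the AUC. We show that it cannot be improved, even with the help of the error rate, on a range of error rates that contains all the experiments of [10]. We also show that it can be improved with the help of the standard error.

Section 2 fixes the notation and Section 3 reviews earlier work. Section 4 associates $m$ real numbers with a ranking and describes how they change when one example moves. Section 5 uses them to bound tail probabilities. Section 6 derives Equation 1, the confidence interval and its optimality. Section 7 compares the interval with earlier ones.

## 2 Definitions and Properties of the AUC

A fixed classifier assigns scores $x_1,\ldots,x_m$ to the positive examples and $y_1,\ldots,y_n$ to the negative ones. The scores are independent, with laws $\mathbf P_x$ and $\mathbf P_y$. The AUC, or Wilcoxon-Mann-Whitney statistic, and its expectation are

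$$A=\frac1{mn}\sum_{i,j}h_{ij},\qquad h_{ij}=1_{x_i>y_j},\qquad\theta=\mathbf P(x_1>y_1).$$

We call the matrix $W=(h_{ij})$ the *ranking*, and we compare rankings entrywise.

As in [10], the examples are strictly ordered. If the scores have ties, we break them with independent uniform secondary scores, so that a tie counts one half in $\theta$. Negating the scores turns $(A,\theta)$ into $(1-A,1-\theta)$, so it suffices to study upper tails. Negating the scores and exchanging the classes preserves $(A,\theta)$, so **we assume throughout that $m\le n$**.

For real $0<s\le m$, let $T(s,\cdot)$ be the distribution function of the $\mathrm{Beta}(s,m+1-s)$ law. For integer $s$,

$$T(s,\theta)=\mathbf P(\mathrm{Bin}(m,\theta)\ge s).$$

The following classical example attains the maximum variance [6]. In the *split model*, every negative score lies in $(-1,1)$. A positive score lies above $1$ with probability $\theta$, and below $-1$ otherwise. Then $mA$ has the law $\mathrm{Bin}(m,\theta)$.

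## 3 Overview of Related Work

The most widely used intervals combine a normal approximation with a variance that is estimated [12, 13] or computed from a parametric model [15]. They have no guarantee for finite samples. Cortes and Mohri [10] compute the mean and variance of $A$ when all classifications with $k$ errors are equally likely. Their guarantee is relative to that model, a point to which we return in Section 7.

Early distribution-independent bounds used Kolmogorov-Smirnov statistics [5, 7], or Chebyshev's inequality [19] with the maximum variance $\sigma_{\max}^2=\theta(1-\theta)/m$ [11, 6]. Agarwal et al. [1] used McDiarmid's inequality. Hoeffding [17] wrote $A$ as an average over the matchings of positive with negative examples. This gives $\mathbf E f(mA)\le\mathbf E f(\mathrm{Bin}(m,\theta))$ for convex $f$, and hence a relative entropy bound that is still in use [22]. With the method of Bentkus [4], applied to U-statistics in [3], it gives

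$$\mathbf P(mA\ge s)\le e\,T(s,\theta)\qquad(s\text{ an integer}).\tag{2}$$

Comparison of convex functions alone cannot reduce the constant to 1. For $s<m$, one can replace a binomial variable $B$ by its conditional mean on the union of $\{B\ge s\}$ and a small part of $\{B=s-1\}$. This does not increase any convex expectation, but it increases the tail at $s$.

For the mean of a single sample there has been much recent progress [20, 18, 23]. We build on Zhu and Duchi [23], who extend the binomial p-value to nonnegative observations whose means are bounded conditionally on the other observations. The function $p$ of Section 5 is their statistic. Its monotonicity, and the device of integrating the derivative of a product on either side of zero, are also theirs. Their theorem does not apply to the AUC, since the other comparisons often determine $h_{ij}$ completely. Our main step is to show that their statistic remains valid when it is evaluated at the roots of a polynomial attached to the ranking. Interlacing of these roots takes the place of their hypothesis on conditional means.

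## 4 Combinatorial Analysis

Let $M$ be a real matrix with $a$ rows and $b$ columns, and let $d=\min\{a,b\}$. A *matching* is a set of $d$ cells, no two in the same row or column. With $\pi$ a uniformly random matching, define

$$\chi_M(t)=\mathbf E_\pi\prod_{(i,j)\in\pi}(t-M_{ij}),$$

and set $\chi_M=1$ if $d=0$. This polynomial is monic of degree $d$. It is an affine function of each row of $M$, and of each column.

For a ranking, $\chi_W$ is a form of the hit polynomial of a Ferrers board, and such polynomials are known to have real roots [14]. We need a version that allows arbitrary real entries.

**Proposition 1** *Let $M'$ be obtained from $M$ by adding a row or a column whose entries all equal $\gamma\in\mathbb R$. If $\chi_M$ has only real roots, then so does $\chi_{M'}$.*

*Proof.* By transposition we may assume that a row is added. If $a<b$, the new row is always matched and $\chi_{M'}=(t-\gamma)\chi_M$.

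If $a\ge b$, put $q=a+1-b\ge1$. The new row is unmatched with probability $q/(a+1)$, and it is matched to any given column with probability $1/(a+1)$. In each case the remaining columns are matched uniformly to the old rows. By the product rule,

$$(a+1)\chi_{M'}=q\chi_M+(t-\gamma)\chi_M'=(t-\gamma)^{1-q}\big((t-\gamma)^q\chi_M\big)'.$$

Rolle's theorem concludes the proof. $\square$

**Proposition 2** *For every ranking $W$, the roots of $\chi_W$ are real numbers $1\ge c_1(W)\ge\cdots\ge c_m(W)\ge0$ whose sum is $mA$.*

*Proof.* Insert the examples in increasing order of score. Each adds a row of ones or a column of zeros, so the roots are real by Proposition 1. For $t>1$, and for $t<0$, the products defining $\chi_W(t)$ are nonzero and have the same sign. The sum of the roots is $\mathbf E_\pi\sum_{(i,j)\in\pi}h_{ij}=mA$. $\square$

We now use the Hermite-Kakeya-Obreschkoff theorem [21]: if every nonzero real linear combination of two real polynomials has only real roots, then the roots of the two polynomials interlace, with equalities allowed.

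**Proposition 3** *Let $V\le\bar V$ be distinct rankings that differ by the position of one example. Then $c_l(V)\le c_l(\bar V)$ for all $l$, and*

$$\chi_V-\chi_{\bar V}=\Delta\prod_{l=1}^{m-1}(t-d_l),\qquad\text{with }\Delta>0\text{ and }c_{l+1}(\bar V)\le d_l\le c_l(V).$$

*Proof.* For real $\gamma$, let $M_\gamma=(1-\gamma)V+\gamma\bar V$. Since $V$ and $\bar V$ differ in only one row or column,

$$\chi_{M_\gamma}=(1-\gamma)\chi_V+\gamma\chi_{\bar V}.$$

Build $M_\gamma$ by inserting the examples in the following order.

1. Insert those lying between the two positions of the moving example, in increasing order. Each adds a row of ones or a column of zeros.
2. Insert the moving example. It adds a row or a column with all entries $\gamma$.
3. Insert those above both positions, in increasing order. Each adds a row of ones or a column of zeros.
4. Insert those below both positions, in decreasing order. Each adds a row of zeros or a column of ones.

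By Proposition 1, $\chi_{M_\gamma}$ has only real roots. Dividing by $\gamma$ and letting $\gamma\to\infty$ shows, by Hurwitz's theorem, that the same holds for $\chi_V-\chi_{\bar V}$. This difference has degree $m-1$, with leading coefficient $\Delta=\sum_lc_l(\bar V)-\sum_lc_l(V)>0$.

Thus every nonzero combination of $\chi_V$ and $\chi_{\bar V}$ has only real roots. The roots of $\chi_V$ and $\chi_{\bar V}$ therefore interlace, and $\Delta>0$ forces $c_l(V)\le c_l(\bar V)$. The roots of the difference interlace those of each polynomial, which gives the bounds on $d_l$. $\square$

## 5 Tail Probabilities of the AUC

Fix $\theta\in(0,1)$ and let $w(z)=(1+\theta z)^{-(m+1)}$. In this section, $c$ denotes a vector with $1\ge c_1\ge\cdots\ge c_m\ge0$. If $c_1\le\theta$, set $p(c)=1$. Otherwise set

$$D_c(z)=\prod_{l=2}^m(1+c_lz),\qquad I_-=\int_{-1/c_1}^0D_c\,w,\qquad I_+=\int_0^\infty D_c\,w,\qquad p(c)=\frac{I_-}{I_-+I_+}.$$

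After a change of variable, this is the statistic of [23] at the point $c/\theta$. Increasing the coordinates of $c$ cannot increase $I_-$ or decrease $I_+$, so $p$ is nonincreasing.

**Proposition 4** *For all score distributions with expected AUC $\theta$, and all $\alpha\in(0,1)$,*

$$\mathbf P\big(p(c(W))\le\alpha\big)\le\alpha.$$

*Proof.* Let $R$ be the set of rankings with $p(c(W))\le\alpha$. For a polynomial $f$ of degree at most $m-1$, define

$$\Lambda_W(f)=(1-\alpha)\int_{-1/c_1(W)}^0fw\quad\text{if }W\in R,\qquad\Lambda_W(f)=\alpha\int_0^\infty fw\quad\text{if }W\notin R.$$

Let

$$H_W(z)=\mathbf E_\pi\prod_{(i,j)\in\pi}(1+h_{ij}z)=\prod_{l=1}^m(1+c_l(W)z),$$

and let $H^{ij}$ be the corresponding polynomial for $W$ with row $i$ and column $j$ deleted.

*Step 1: moving one example.* Let $V\le W'\le W\le\bar V$ be given by four positions of the same example, and let $Q=(H_{\bar V}-H_V)/z$. We claim that

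$$\Lambda_W(Q)\le\Lambda_{W'}(Q).\tag{3}$$

We may assume $V\ne\bar V$. By Proposition 3, $Q=\Delta\prod_l(1+d_lz)$ with $\Delta>0$ and

$$c_{l+1}(W)\le d_l\le c_1(W')\le c_1(W).$$

Also $c(W')\le c(W)$, so $W'\in R$ implies $W\in R$. Three cases remain.

- If neither ranking is in $R$, the two sides of (3) are equal.
- If both are in $R$, then $Q\ge0$ on $[-1/c_1(W'),0]$. This interval contains $[-1/c_1(W),0]$, and (3) follows.
- If only $W$ is in $R$, write $c=c(W)$. Then $Q\le\Delta D_c$ on $[-1/c_1,0]$ and $Q\ge\Delta D_c$ on $[0,\infty)$. Since $p(c)\le\alpha$,
$$\Lambda_W(Q)\le\Delta(1-\alpha)I_-\le\Delta\alpha I_+\le\Lambda_{W'}(Q).$$

*Step 2: a bound on the indicator of $R$.* Let $\Phi(z)=H_W(z)/(1+\theta z)^m$. The derivative of $(1+hz)/(1+\theta z)$ is $(h-\theta)/(1+\theta z)^2$, and each cell belongs to $\pi$ with probability $1/n$. Hence

$$\Phi'=Gw,\qquad G=\frac1n\sum_{i,j}(h_{ij}-\theta)H^{ij}.$$

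We have $\Phi(0)=1$ and $\Phi(\infty)\ge0$, and $\Phi(-1/c_1(W))=0$ for $W\in R$. So $\Lambda_W(G)=1-\alpha$ on $R$, and $\Lambda_W(G)\ge-\alpha$ outside $R$. Therefore

$$\mathbf P(W\in R)-\alpha\le\mathbf E[\Lambda_W(G)].\tag{4}$$

*Step 3: the expectation is nonpositive.* Let $u(y)=\mathbf P(x_1>y)$, so that $\mathbf E[u(y_j)]=\theta$. Write

$$G=\sum_iG_i+\sum_j(u(y_j)-\theta)Q_j,\qquad G_i=\frac1n\sum_j(h_{ij}-u(y_j))H^{ij},\qquad Q_j=\frac1n\sum_iH^{ij}.$$

Fix $i$, and let $W'=(h'_{ij})$ be the ranking obtained by replacing $x_i$ with an independent copy. The polynomials $H^{ij}$ do not depend on $x_i$, so

$$Q:=\frac{H_W-H_{W'}}z=\frac1n\sum_j(h_{ij}-h'_{ij})H^{ij}.$$

The conditional expectation of $Q$ given the original sample is $G_i$. Exchanging $x_i$ with its copy exchanges $W$ with $W'$ and negates $Q$. Hence

$$\mathbf E[\Lambda_W(G_i)]=\mathbf E[\Lambda_W(Q)]=\tfrac12\mathbf E[\Lambda_W(Q)-\Lambda_{W'}(Q)].$$

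The last integrand is symmetric in $W$ and $W'$, and these two rankings are comparable. When $W'\le W$, it is nonpositive by (3) with $V=W'$ and $\bar V=W$. Thus $\mathbf E[\Lambda_W(G_i)]\le0$.

Next fix $j$ and condition on all the scores except $y_j$. Let $V$ and $\bar V$ be the rankings with $y_j$ placed above and below all the other scores, respectively. Then $Q_j=(H_{\bar V}-H_V)/z$, which does not depend on $y_j$. By (3), $\Lambda_W(Q_j)$ is a nondecreasing function of $y_j$. Since $u$ is nonincreasing, the covariance of these two functions is nonpositive:

$$\mathbf E[(u(y_j)-\theta)\Lambda_W(Q_j)]\le0.$$

Summing over $i$ and $j$ shows that the right side of (4) is nonpositive. $\square$

It remains to bound $p(c)$ in terms of $\sum_lc_l$. For $\eta>\theta$ and real $0\le r\le m-1$, the substitution $t=(\theta/\eta)(1+\eta z)/(1+\theta z)$ gives

$$\frac{\int_{-1/\eta}^0(1+\eta z)^rw(z)\,dz}{\int_{-1/\eta}^\infty(1+\eta z)^rw(z)\,dz}=T(r+1,\theta/\eta).\tag{5}$$

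**Proposition 5** *Assume $(m-1)\theta<\mu\le c_2+\cdots+c_m$. Let $\zeta=\sum_lc_l^2/\sum_lc_l$ and $g(r)=T(r+1,\theta r/\mu)$.*

*(a) There is $r\in[\mu/\zeta,\,m-1]$ such that $p(c)\le g(r)$.*

*(b) At every $r\in[1,m-1]$ with $(m-1)\theta r/\mu\le r-1$, we have $g'(r)\le0$. In particular, if $(m-1)\theta\le\mu-1$, then $g$ is nonincreasing on $[\mu,m-1]$.*

*Proof.* (a) Scale $c_2,\ldots,c_m$ down to numbers $d_2,\ldots,d_m$ with sum $\mu$. This cannot decrease $p$. Put

$$D(z)=\prod_l(1+d_lz),\qquad\eta=\sum_ld_l^2/\mu,\qquad r=\mu/\eta.$$

Since $c_1$ is the largest coordinate, $\eta\le\zeta\le c_1$. By the Cauchy-Schwarz inequality, $\eta\ge\mu/(m-1)>\theta$. So $r$ lies in the stated range.

For $z>-1/c_1$, Jensen's inequality with weights $d_l/\mu$ gives

$$(\log D)'(z)=\sum_l\frac{d_l}{1+d_lz}\ge\frac\mu{1+\eta z}.$$

Integrating from $0$, we get $D(z)\ge(1+\eta z)^r$ for $z\ge0$, and the reverse inequality on $[-1/c_1,0]$. Since $-1/\eta\le-1/c_1$, the claim follows from (5).

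(b) Let $b=m-r\ge1$, and let $F_r$ and $f_r$ be the distribution function and density of $\mathrm{Beta}(r+1,b)$. The product of a variable with this law and an independent $\xi\sim\mathrm{Beta}(r+1-\epsilon,\epsilon)$ has distribution function $F_{r-\epsilon}$. Hence

$$F_{r-\epsilon}(t)-F_r(t)=\int_t^1f_r(u)\,\mathbf P(\xi\le t/u)\,du.$$

For $v<1$, the ratio $\mathbf P(\xi\le v)/\epsilon$ tends to $\int_0^vx^r(1-x)^{-1}dx=\sum_{i\ge1}v^{r+i}/(r+i)$ as $\epsilon\to0$. By Fatou's lemma,

$$-\partial_rF_r(t)\ge f_r(t)\sum_{i\ge1}\frac{t^i(1-t)^{1-b}J_i}{r+i},\qquad J_i=\int_t^1u^{-i}(1-u)^{b-1}du.$$

Differentiating $u^{-i}(1-u)^b$ shows that

$$t^{-i}(1-t)^b=\int_t^1\Big(i\,\frac{1-u}u+b\Big)u^{-i}(1-u)^{b-1}du\le\Big(i\,\frac{1-t}t+b\Big)J_i.$$

With $\tau=bt/(1-t)$, we obtain

$$-\partial_rF_r(t)\ge tf_r(t)\sum_{i\ge1}\frac1{(r+i)(\tau+i)}.$$

Take $t=\theta r/\mu<1$. The hypothesis $(m-1)t\le r-1$ is equivalent to $\tau\le r-1$, so the series is at least the telescoping sum $1/r$. Thus $g'(r)=tf_r(t)/r+\partial_rF_r(t)\le0$.

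Finally, if $(m-1)\theta\le\mu-1$ and $r\ge\mu$, then $(m-1)\theta r/\mu\le r-r/\mu\le r-1$. $\square$

**Proposition 6** *Assume that $\sum_lc_l\ge s$ and that one of the following holds:*

*(i) $s$ is real and $s\ge(m-1)\theta+2$;*

*(ii) $s$ is a positive integer and $T(s,\theta)\le1/20$.*

*Then $p(c)\le T(s,\theta)$.*

*Proof.* Under (i), apply Proposition 5 with $\mu=s-1$. Since $\zeta\le1$, we have $r\ge\mu$, and so $p(c)\le g(r)\le g(\mu)=T(s,\theta)$.

Now assume (ii), and let $\lambda=(m-1)\theta$. We use a theorem of Hoeffding [16, Theorem 4]: among sums of $m$ independent Bernoulli variables with total mean $\nu\le s-1$, the binomial has the largest probability of being at least $s$. Taking some of the variables to be zero, we see that for $s\le m_0\le m$ and $\nu\le s-1$,

$$\lambda>\nu\quad\Longrightarrow\quad T(s,\theta)\ge\mathbf P(\mathrm{Bin}(m_0,\nu/m_0)\ge s).\tag{6}$$

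*Case $s\ge3$.* Suppose $\lambda>s-2$. For $s\ge4$, (6) with $m_0=s$ gives $T(s,\theta)\ge(1-2/s)^s\ge1/16$. For $s=3$ and $m\ge4$, (6) with $m_0=4$ gives $T(3,\theta)\ge13/256$. For $s=m=3$, we have $T(3,\theta)=\theta^3>1/8$. All three bounds contradict (ii), so (i) holds.

*Case $s=2$.* If $m=2$, then $c=(1,1)$ and (5) gives equality. Let $m\ge3$. Then $\lambda\le3/7$, since otherwise (6) with $m_0=3$ would give $T(2,\theta)\ge19/343>1/20$.

Use Proposition 5 and the notation of its proof with $\mu=1$. Put $\alpha=g(1)=T(2,\theta)$. Bounding the $\mathrm{Beta}(3,m-2)$ density on $[\theta,2\theta]$ gives

$$T(3,2\theta)-T(3,\theta)\le\tfrac73(m-2)\binom m2\theta^3(1-\theta)^{m-3}\le\binom m2\theta^2(1-\theta)^{m-2}=T(2,\theta)-T(3,\theta).$$

Hence $g(2)\le\alpha$. By part (b), $g$ is nonincreasing on $[2,m-1]$, which settles the case $r\ge2$.

If $1\le r<2$, then $c_1\ge\eta=1/r>1/2$. The Taylor polynomial of $D$ of degree two is

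$$1+z+\beta z^2=(1-4\beta)(1+z)+4\beta(1+z/2)^2,\qquad\beta=\tfrac12(1-1/r)\in[0,\tfrac14].$$

Since $D'''\ge0$ on $[-1/c_1,\infty)$, this polynomial lies above $D$ on $[-1/c_1,0]$ and below $D$ on $[0,\infty)$. It is therefore enough to check

$$(1-\alpha)\int_{-1/c_1}^0fw\le\alpha\int_0^\infty fw$$

for $f=1+z$ and $f=(1+z/2)^2$. For the first, this follows from (5) and $f\le0$ on $[-1/c_1,-1]$. For the second, it follows from (5), $g(2)\le\alpha$ and $1/c_1\le2$.

*Case $s=1$.* If $m=1$, then $c_1=1$ and (5) gives equality. Let $m\ge2$, $\nu=m\theta$ and $\delta=1-c_1$. From $1-e^{-\nu}\le T(1,\theta)\le1/20$ we get $\nu\le1/5$. In particular $c_1\ge1/m>\theta$.

Let $K_-=\int_{-1}^0w\ge1$ and $K_+=\int_0^\infty w$. By (5), $K_-/(K_-+K_+)=T(1,\theta)$. For $z\ge0$ we have $D_c(z)\ge1+\delta z$, and so $I_+\ge K_+(1+\delta/\lambda)$. It suffices to prove

$$I_-\le K_-(1+\delta/\lambda).\tag{7}$$

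If $\delta\le2\lambda$, we use $D_c\le1$ on $[-1/c_1,0]$ to get

$$I_-\le\varphi(\delta):=\frac1\nu\Big[\Big(1-\frac\theta{1-\delta}\Big)^{-m}-1\Big].$$

The function $\varphi$ is convex on $[0,2\lambda]$ and $\varphi(0)=K_-$. Bernoulli's inequality gives $\varphi(2\lambda)\le1/(1-3\nu)\le3K_-$, and (7) follows by convexity.

If $\delta>2\lambda$, the substitution $u=-z/(1+\theta z)$ gives

$$I_-=\int_0^{1/(c_1-\theta)}\prod_{l\ge2}\big(1-u(c_l-\theta)\big)\,du\le\int_0^{1/(c_1-\theta)}e^{-u(\delta-\lambda)}du\le\frac1{\max\{c_1-\theta,\ \delta-\lambda\}}.$$

The two terms of the maximum sum to $1-\nu$. So $I_-\le2/(1-\nu)\le3K_-$, which again proves (7). $\square$

## 6 Theory and Analysis

We can now give the worst-case tails of the AUC.

**Theorem 1** *Let $m\le n$, $\theta\in(0,1)$ and $0<s\le m$. Assume either that $s\ge(m-1)\theta+2$, or that $s$ is an integer with $T(s,\theta)\le1/20$. Then, for all score distributions with expected AUC $\theta$,*

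$$\mathbf P(A\ge s/m)\le T(s,\theta).$$

*For integer $s$ the split model attains the bound, so Equation 1 holds.*

*Proof.* By Propositions 2 and 6, the event $mA\ge s$ implies $p(c(W))\le T(s,\theta)$. Apply Proposition 4 with $\alpha=T(s,\theta)$. $\square$

Some restriction to the tail is necessary. If $s<m\theta$ and the two classes exchange their roles in the split model, then $\mathbf P(A\ge s/m)\to1$ as $n\to\infty$.

Fix a one-sided level $\alpha$. Define $\ell(s)$ by $T(s,\ell(s))=\alpha$, with $\ell(0)=0$. The Clopper-Pearson interval for $s$ successes in $m$ trials is $[\ell(s),\,1-\ell(m-s)]$.

**Theorem 2** *Let $0<\alpha\le1/20$, and set*

$$L=\ell(\lfloor mA\rfloor),\qquad U=1-\ell(m-\lceil mA\rceil).$$

*For all $m\le n$ and all score distributions, $\mathbf P(\theta<L)\le\alpha$ and $\mathbf P(\theta>U)\le\alpha$. In particular, $[L,U]$ has confidence level $1-2\alpha$.*

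*Proof.* If $\theta\in\{0,1\}$, then $A=\theta$ almost surely and the claim is immediate. Otherwise, suppose $\theta<L$ and let $s=\lfloor mA\rfloor$. Then $s\ge1$ and $T(s,\theta)<\alpha$, so $p(c(W))\le\alpha$ by Proposition 6. By Proposition 4 this event has probability at most $\alpha$. Negating the scores gives the statement for $U$. $\square$

We next show that this interval is optimal, even among intervals that also use the number $k$ of errors made at the classifier's fixed threshold. Call a function of $(A,k)$ *monotone* if it is nondecreasing in $A$ and nonincreasing in $k$. For a confidence limit, this means that better test results never lower it.

**Theorem 3** *Fix $m\le n$. Let $L'$ and $U'$ be monotone functions of $(A,k)$ with values in $[0,1]$. Assume that $\mathbf P(\theta<L')\le\alpha$ and $\mathbf P(\theta>U')\le\alpha$ for all score distributions and thresholds. Then, at every $(A,k)$ with*

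$$m(1-A)\le k\le m(1-A)+n,\tag{8}$$

*we have $L'(A,k)\le\ell(\lceil mA\rceil)$ and $U'(A,k)\ge1-\ell(m-\lfloor mA\rfloor)$. In particular, $[L',U']$ contains $[L,U]$ at every such point where $mA$ is an integer. For limits that depend on $A$ alone, condition (8) is not needed.*

*Proof.* Consider the split model, and let $B\sim\mathrm{Bin}(m,\theta)$ be the number of positive scores above $1$.

Let $s=\lceil mA\rceil$ and suppose that $\ell(s)<\theta<L'(A,k)$ for some $\theta$. With the threshold at $1$, the observed pair is $(B/m,\,m-B)$. When $B\ge s$, this pair has AUC at least $A$ and at most $k$ errors, so its lower limit exceeds $\theta$. But $\mathbf P(B\ge s)>\alpha$, a contradiction.

Now let $s=\lfloor mA\rfloor$ and suppose that $U'(A,k)<\theta<1-\ell(m-s)$. With the threshold at $-1$, the observed pair is $(B/m,\,m-B+n)$. When $B\le s$, it has AUC at most $A$ and at least $k$ errors, so its upper limit is below $\theta$. Again this event has probability greater than $\alpha$. $\square$

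A different reported number does shorten the interval. For $m\ge2$, let $A_2$ be the average of $h_{ij}h_{i'j'}$ over $i\ne i'$ and $j\ne j'$. Then $\hat\sigma^2=A^2-A_2$ is the classical unbiased estimate of the variance of $A$ [2, 8].

**Corollary 1** *When $mA>2$, let $\zeta=A+(m-1)\hat\sigma^2/A$ and*

$$L^*=\min\Big\{\zeta\,\ell\Big(1+\frac{mA-1}\zeta\Big),\ \frac{mA-2}{m-1}\Big\}.$$

*Otherwise let $L^*=0$. Theorem 2 remains true with $L$ replaced by $\max\{L,L^*\}$.*

*Proof.* The coefficient of $z^2$ in $H_W$ is $\sum_{l<l'}c_lc_{l'}=\binom m2A_2$. It follows that $\zeta=\sum_lc_l^2/\sum_lc_l\in[A,1]$, so $L^*$ is well defined. If $0<\theta<L^*$, Proposition 5 with $\mu=mA-1$ gives

$$p(c(W))\le g(\mu/\zeta)=T(1+\mu/\zeta,\ \theta/\zeta)\le\alpha.$$

Thus $\theta<L$ and $\theta<L^*$ both imply the single event bounded in Proposition 4. $\square$

As $m\to\infty$ with $A$ and $m\hat\sigma^2$ bounded away from zero, the normal limit of the beta law gives $L^*=A-(z_\alpha+o(1))\hat\sigma$, where $z_\alpha$ is the upper normal quantile. The upper limit can be refined in the same way by negating the scores.

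## 7 Comparisons

Table 1 compares intervals that hold for all score distributions and use only $A$ and $m$. Its entries are the limits of the respective formulas as $m\to\infty$ with $A\in(0,1)$ fixed.

| Method | Half-width | Relative sample size |
|---|---|---|
| Chebyshev with maximum variance [19] | 4.47 | 5.21 |
| Relative entropy bound [17] | 2.72 | 1.92 |
| Equation 2 [4] | 2.36 | 1.45 |
| Theorem 2 | 1.96 | 1 |

Table 1: Half-widths of 95% intervals in units of $\sqrt{A(1-A)/m}$, and the relative sample sizes needed to reach a given width.

Condition (8) holds for all six datasets reported in [10, Table 1]. With $N=m+n$, the values of $m(1-A)/N$ are about $0.11, 0.12, 0.06, 0.03, 0.02, 0.06$. The corresponding error rates are $0.24, 0.26, 0.13, 0.05, 0.03, 0.13$. On these tasks, no valid monotone use of the error rate can improve on Theorem 2 by more than the rounding of $mA$.

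The smaller standard deviations obtained in [10] reflect the assumption that classifications with $k$ errors are equally likely. That assumption matters for a fixed pair of score distributions. Take the split model with $m=n$, $0<\theta<1$ and threshold $1$. The error rate tends to $(1-\theta)/2$. By Propositions 2 and 3 of [10], the equiprobable model then has mean $1-k/N$ and variance $O(1/N)$. The resulting interval shrinks to $(1+\theta)/2$, while $A$ tends to $\theta$.

## 8 Conclusion

We showed that the largest tail probabilities of the AUC are exactly binomial, with as many trials as there are examples in the smaller class. The Clopper-Pearson interval is therefore valid for the AUC at every two-sided level of 90% or more, and it is optimal up to rounding in the sense of Theorem 3.

Some questions remain. Between consecutive multiples of $1/m$, Theorem 1 gives a bound but does not identify the maximum. We also do not know the full range of thresholds on which Equation 1 holds. Finally, Proposition 3 relies on the comparisons taking only the values 0 and 1. It would be useful to know whether the binomial law is still extremal when ties receive half credit, or for the weighted statistics proposed in [10].

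## References

[1] S. Agarwal, T. Graepel, R. Herbrich, S. Har-Peled, and D. Roth. Generalization Bounds for the Area Under the ROC Curve. *Journal of Machine Learning Research*, 6, 2005.

[2] D. Bamber. The Area above the Ordinal Dominance Graph and the Area below the Receiver Operating Characteristic Graph. *Journal of Mathematical Psychology*, 12, 1975.

[3] S. Bates, A. Angelopoulos, L. Lei, J. Malik, and M. I. Jordan. Distribution-Free, Risk-Controlling Prediction Sets. *Journal of the ACM*, 68, 2021.

[4] V. Bentkus. On Hoeffding's Inequalities. *Annals of Probability*, 32, 2004.

[5] Z. W. Birnbaum. On a Use of the Mann-Whitney Statistic. In *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability*, volume 1, 1956.

[6] Z. W. Birnbaum and O. M. Klose. Bounds for the Variance of the Mann-Whitney Statistic. *Annals of Mathematical Statistics*, 28, 1957.

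[7] Z. W. Birnbaum and R. C. McCarty. A Distribution-Free Upper Confidence Bound for Pr{Y < X}, Based on Independent Samples of X and Y. *Annals of Mathematical Statistics*, 29, 1958.

[8] E. Brunner and F. Konietschke. An Unbiased Rank-Based Estimator of the Mann-Whitney Variance Including the Case of Ties. arXiv:2409.05038, 2024.

[9] C. J. Clopper and E. S. Pearson. The Use of Confidence or Fiducial Limits Illustrated in the Case of the Binomial. *Biometrika*, 26, 1934.

[10] C. Cortes and M. Mohri. Confidence Intervals for the Area under the ROC Curve. In *Advances in Neural Information Processing Systems (NIPS 2004)*, volume 17.

[11] D. van Dantzig. On the Consistency and the Power of Wilcoxon's Two Sample Test. *Koninklijke Nederlandse Akademie van Wetenschappen, Series A*, 54, 1951.

[12] E. R. DeLong, D. M. DeLong, and D. L. Clarke-Pearson. Comparing the Areas under Two or More Correlated Receiver Operating Characteristic Curves: A Nonparametric Approach. *Biometrics*, 44, 1988.

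[13] Z. Govindarajulu. Distribution-Free Confidence Bounds for P(X < Y). *Annals of the Institute of Statistical Mathematics*, 20, 1968.

[14] J. Haglund, K. Ono, and D. G. Wagner. Theorems and Conjectures Involving Rook Polynomials with Only Real Zeros. In *Topics in Number Theory*. Kluwer, 1999.

[15] J. A. Hanley and B. J. McNeil. The Meaning and Use of the Area under a Receiver Operating Characteristic (ROC) Curve. *Radiology*, 143, 1982.

[16] W. Hoeffding. On the Distribution of the Number of Successes in Independent Trials. *Annals of Mathematical Statistics*, 27, 1956.

[17] W. Hoeffding. Probability Inequalities for Sums of Bounded Random Variables. *Journal of the American Statistical Association*, 58, 1963.

[18] J. Ming, A. Ramdas, Y. Shen, R. Wang, and I. Waudby-Smith. A Triply Efficient Finite-Sample Confidence Interval for Bounded Means. arXiv:2607.18661, 2026.

[19] H. K. Ury. On Distribution-Free Confidence Bounds for Pr{Y < X}. *Technometrics*, 14, 1972.

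[20] N. Vlassis and P. S. Thomas. An Exact Distribution-Free Test for Means of Nonnegative Random Variables. Preprint, 2026.

[21] D. G. Wagner. Multivariate Stable Polynomials: Theory and Applications. *Bulletin of the American Mathematical Society*, 48, 2011.

[22] H. Xu and T. Tan. Sharp Identification and Finite-Sample Inference for AUC from Binned Data. arXiv:2611.41458, 2026.

[23] Y. Zhu and J. C. Duchi. Finite-Sample Nonparametric Mean Tests: Leave-One-Out Duality and Asymptotic Optimality. arXiv:2609.05360, 2026.
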